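# OPTIMAL ACCURACY OF A STABILIZED SQP METHOD WITH LOW-PRECISION JACOBIANS ON NEARLY DEGENERATE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a KKT residual can be guaranteed for a nonlinear program when the constraint Jacobian is available only to accuracy $\mathbf u$, residuals are available more accurately, and the Jacobian may have arbitrarily small singular values. We assume a uniform second-order condition and a starting point within a small distance $\delta$ of a primal-dual solution. Apart from a term due to errors in the residuals, a variant of stabilized SQP reaches $O(\delta\mathbf u^2/N^2)$ in $N$ evaluations, once $N$ exceeds a multiple of $\log(2/\mathbf u)$. Its subproblems need be solved only with backward error $O(\mathbf u)$. We show that no deterministic or randomized method using these evaluations does better in the worst case, by more than a constant factor, even on convex quadratic programs with $O(N^4)$ variables and exact residuals. In this sense, the Jacobian needs half as many digits as the final residual.

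**AMS(MOS) subject classifications.** 90C30, 90C55, 90C60, 65G50

## 1. Introduction.

We consider the local solution, in mixed precision, of the problem

$$\min\ \phi(z)\qquad\text{subject to } g(z)\le 0, \tag{1}$$

with smooth $\phi:\mathsf R^n\to\mathsf R$ and $g:\mathsf R^n\to\mathsf R^m$. We write $\mathcal L(z,\lambda)=\phi(z)+\lambda^Tg(z)$ and measure accuracy by

$$\eta(z,\lambda)=\big\|\big(\mathcal L_z(z,\lambda),\ \min(\lambda,-g(z))\big)\big\|, \tag{2}$$

which vanishes exactly at the Karush-Kuhn-Tucker (KKT) pairs.

Wright [20] introduced the stabilized sequential quadratic programming (SQP) method for problems with dependent active constraint gradients. Its step solves a linear system with the first of the two matrices

$$\begin{bmatrix}\mathcal L_{zz}&Dg_{\mathcal B}^T\\-Dg_{\mathcal B}&\mu I\end{bmatrix},\qquad \begin{bmatrix}\sqrt\mu\,\mathcal L_{zz}&Dg_{\mathcal B}^T\\-Dg_{\mathcal B}&\sqrt\mu\, I\end{bmatrix}, \tag{3}$$

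where $\mathcal B$ is the active set and $\mu$ is a residual norm. He proved quadratic convergence under the Mangasarian-Fromovitz constraint qualification (MFCQ), strict complementarity, and a second-order condition. He also showed that, with unit roundoff $\mathbf u$, a step reduces the residual to $O(\mu^2+\mathbf u)$ as long as $\mu\gg\mathbf u$. The constants depend on the smallest nonzero singular value of $Dg_{\mathcal B}$ at the solution. The result therefore deteriorates on *nearly* degenerate problems, which were part of his motivation.

We ask how far the roundoff result can be improved. Residuals must be evaluated about as accurately as we wish to make them small. The expensive work, however, lies in forming and factoring the matrix. How many digits does this work need, if there is no lower bound on the singular values?

**Example:** Consider minimizing $z^2-2z$ subject to two copies of the constraint $z\le0$. The matrices (3) are

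$$\begin{bmatrix}2&1&1\\-1&\mu&0\\-1&0&\mu\end{bmatrix},\qquad \begin{bmatrix}2\sqrt\mu&1&1\\-1&\sqrt\mu&0\\-1&0&\sqrt\mu\end{bmatrix}.$$

One step of Gaussian elimination on the first, with partial or complete pivoting, leaves a $2\times2$ matrix with diagonal entries $\frac12+\mu$ and off-diagonal entries $\frac12$. It rounds to a singular matrix when $\mu<\mathbf u/2$, so the restriction in [20] is real. The second matrix is a diagonal scaling of the first, and its condition number is below $4/\sqrt\mu$ for $\mu\le1$. A stable factorization of it remains useful while $\mu\gg\mathbf u^2$.

This scaling is familiar from least squares; see Björck [5] and Saunders [17]. We show that the level $\mathbf u^2$ that it suggests is the true limit for nonlinear programming, up to a factor polynomial in the work.

An *evaluation* at $(z,\lambda)\in\mathsf R^{n+m}$ returns

a. the vector $(\mathcal L_z(z,\lambda),g(z))$, with an error of norm at most $\nu$, and

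b. the matrices $Dg(z)$ and $\mathcal L_{zz}(z,\lambda)$, each with an error of norm at most $\mathbf u\in(0,1]$.

For well-scaled problems, $\nu$ and $\mathbf u$ are modest multiples of the unit roundoffs in a high and a low precision.

Suppose that $\mathcal L_{zz}\succeq I$ near a KKT pair, that $\mathcal L_{zz}$ and $Dg$ are Lipschitz there, and that we start within a small distance $\delta$ of this pair. In Sections 3 and 4, we give a method that, for any integer $J\ge0$ with $\nu\le\delta4^{-J-1}$, achieves

$$\eta=O\big(\delta4^{-J}+(J+1)\nu\big)\quad\text{in}\quad O\big(J+1+\mathbf u2^J\big)\ \text{steps}. \tag{4}$$

The constants are absolute. We need no constraint qualification, strict complementarity, or error bound. With $2^J\approx1/\mathbf u$, the first term becomes $\delta\mathbf u^2$ after $O(\log(2/\mathbf u))$ steps.

In Section 5, we show that every method that makes $N$ evaluations leaves a residual of order at least $\delta\mathbf u^2/N^2$ on some such problem, even when $\nu=0$. The hard problems are convex quadratic programs of dimension $O(N^4)$ that satisfy the standing assumptions of [20]. If the lower bound on $\mathcal L_{zz}$ is not uniform, the same construction gives $\delta\mathbf u/N$, and the saving of digits disappears. Section 6 extends (4) to Hessians that a known, bounded penalty term makes positive definite.

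The exact-arithmetic theory of stabilized SQP has been strengthened by Hager [11], Fernández and Solodov [10], Izmailov and Solodov [12], and Wu, Wang, and Hu [22]. Wright [21] carried his roundoff analysis over to interior-point methods. The estimates in these papers have problem-dependent constants. The guarantees for mixed-precision Newton methods and iterative refinement in [19, 13, 6] require a nonsingular matrix whose condition number is limited in terms of the precision.

The closest results that are free of condition numbers concern inexact second-order oracles. For monotone variational inequalities with Jacobian error $\mathbf u$, Agafonov et al. [1] obtain an optimal term $\mathbf u/N$ in the gap. For convex minimization with Hessian error $\mathbf u$, the optimal term in the objective is $\mathbf u/N^2$; see Chen et al. [7]. Both are linear in $\mathbf u$. To our knowledge, the sharp quadratic dependence for nonlinear programs is new.

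## 2. Assumptions, Preliminary Results, and Notation.

Norms without subscripts are Euclidean or spectral. We write $x=(z,\lambda)$ and $K=\mathsf R^n\times\mathsf R^m_+$. The normal cone of $K$ is $N_K(x)$, which is empty if $x\notin K$. By treating the cases $\lambda_i>0$ and $\lambda_i=0$ separately, we see that

$$\eta(x)\le\|v\|\qquad\text{for all } v\in(\mathcal L_z(x),-g(z))+N_K(x). \tag{5}$$

The following assumption is in force in Sections 2–4.

ASSUMPTION 1. *The point $x^*=(z^*,\lambda^*)$ is a KKT pair. There is $L\ge1$ such that $\phi$ and $g$ are twice continuously differentiable in a neighborhood of the ball $\|z-z^*\|\le1/L$, and for all $x,x'$ within distance $1/L$ of $x^*$,*

$$\mathcal L_{zz}(x)\succeq I, \tag{6}$$

$$\|\mathcal L_{zz}(x)-\mathcal L_{zz}(x')\|\le L\|x-x'\|,\qquad\|Dg(z)-Dg(z')\|\le L\|z-z'\|. \tag{7}$$

*The starting point $x^0=(z^0,\lambda^0)$ satisfies $\|x^0-x^*\|\le\delta$, where $0<\delta\le1/(16L)$.*

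Any known positive lower bound on $\mathcal L_{zz}$ can be brought to the form (6) by multiplying $\phi$ and $g$ by a constant.

Given $\mu\in(0,1]$ and a *center* $\bar\lambda\in\mathsf R^m$, we use the scaled variables $w=(z/\sqrt\mu,\lambda)$ and define

$$F(w)=\begin{bmatrix}\mathcal L_z(z,\lambda)/\sqrt\mu\\-g(z)/\mu+\lambda-\bar\lambda\end{bmatrix},\qquad DF(w)=\begin{bmatrix}\mathcal L_{zz}&Dg^T/\sqrt\mu\\-Dg/\sqrt\mu&I\end{bmatrix}. \tag{8}$$

Note that $\sqrt\mu\,DF$ has the form of the second matrix in (3). A point $\hat w$ with $0\in F(\hat w)+N_K(\hat w)$ is called a *stabilized solution*.

We set $\|x\|_\mu=\|w\|$, so that

$$\|x\|\le\|x\|_\mu\le\|x\|_{\mu/4}\le2\|x\|_\mu. \tag{9}$$

We write $w^*$ for the scaled form of $x^*$, and $\Omega$ for the ball $\|w-w^*\|\le1/L$.

LEMMA 2.1. *For all $w,w'\in\Omega$ and all $d$, we have*

$$d^TDF(w)d\ge\|d\|^2,\qquad(F(w')-F(w))^T(w'-w)\ge\|w'-w\|^2,$$

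$$\|F(w')-F(w)-DF(w)(w'-w)\|\le L\|w'-w\|^2.$$

*Proof.* By (9), the bounds (6) and (7) apply on $\Omega$. The off-diagonal blocks of $DF$ cancel in $d^TDF\,d$, so (6) gives the first inequality, and integration gives the second. By (7),

$$\|DF(w')-DF(w)\|\le L\|x'-x\|+L\|z'-z\|/\sqrt\mu\le2L\|w'-w\|,$$

which gives the third. $\square$

LEMMA 2.2. *Suppose that $v^\circ\in F(w^\circ)+N_K(w^\circ)$ and $\|w^\circ-w^*\|+\|v^\circ\|<1/L$. Then there is a stabilized solution $\hat w$ with $\|\hat w-w^\circ\|\le\|v^\circ\|$.*

*Proof.* The map $F$ is continuous on the compact convex set $K\cap\Omega$. Hence this set contains a point $\hat w$ with $F(\hat w)^T(w-\hat w)\ge0$ for all $w\in K\cap\Omega$ [9, Corollary 2.2.5]. By Lemma 2.1,

$$\|\hat w-w^\circ\|^2\le-F(w^\circ)^T(\hat w-w^\circ)\le-(v^\circ)^T(\hat w-w^\circ).$$

This proves the estimate, which places $\hat w$ in the interior of $\Omega$. Therefore $-F(\hat w)\in N_K(\hat w)$. $\square$

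## 3. Step Estimates.

In this section, $\mu$ and $\bar\lambda$ are fixed. We define

$$\tau=1+4\mathbf u/\sqrt\mu,\qquad\gamma=4(1+\tau)=8+16\mathbf u/\sqrt\mu,\qquad\omega=\nu/\mu. \tag{10}$$

We write $\tilde F$ for a value of $F$ formed from an evaluation, so that $\|\tilde F-F\|\le\omega$.

**3.1. The Step in Finite Precision.** A *step* from $w$ to $w^+$ uses two evaluations. First, we evaluate at $w$ and find $d$ such that

$$0\in\tilde F(w)+(DF(w)+\gamma I+E)d+N_K(w+d)\quad\text{for some } E \text{ with }\|E\|\le\tau. \tag{11}$$

We call $y=w+d$ the *trial point*. Second, we evaluate at $y$, let $\tilde v$ be the element of $\tilde F(y)+N_K(y)$ nearest to $-\gamma d$, and set

$$w^+=w-\tilde v/\gamma. \tag{12}$$

The vector $\tilde v$ is found componentwise. We take the vector operations outside the solver for (11) to be exact.

When there are no errors, (11) reads as follows in the original variables:

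$$\mathcal L_z+(\mathcal L_{zz}+\gamma I)\Delta z+Dg^T\Delta\lambda=0,$$

$$0\le\lambda+\Delta\lambda\ \perp\ g+Dg\,\Delta z-\mu(\lambda-\bar\lambda)-\mu(1+\gamma)\Delta\lambda\le0.$$

With $\gamma=0$ and $\bar\lambda=\lambda$, this is Wright's subproblem. The correction (12) is the hybrid extragradient step of Solodov and Svaiter [18].

The matrix $E$ collects the low-precision errors. The errors in $\mathcal L_{zz}$ and $Dg$ contribute at most $1+\mathbf u/\sqrt\mu$ to its norm. (We use only that the error in $\mathcal L_{zz}$ is at most 1.) The subproblem formed from the evaluated matrices is strongly monotone for $w\in\Omega$, so it has a solution, and this solution satisfies (11).

The remaining allowance in (11) permits the solver a backward error of $3\mathbf u$ in the matrix $\sqrt\mu(DF+\gamma I)$. This matrix has norm of order 1 when $\mathcal L_{zz}$ and $Dg$ do. If the subproblem reduces to a linear system on a known active set, as is assumed in [20], this is the usual error bound for a stable factorization in the low precision. In general, it is our assumption on the solver.

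**3.2. Contraction.** Let $\hat w$ be a stabilized solution, and set $a=\|w-\hat w\|$ and $b=\|y-\hat w\|$. We suppose that

$$\|\hat w-w^*\|\le4\delta,\qquad a\le5\delta,\qquad\omega\le\delta/4. \tag{13}$$

Then $w$ and $\hat w$ lie in $\Omega$. By (11), the vector

$$r=-\tilde F(w)-(DF(w)+\gamma I+E)d$$

belongs to $N_K(y)$. Since $-F(\hat w)\in N_K(\hat w)$, monotonicity of $N_K$ gives $(-r-F(\hat w))^T(y-\hat w)\le0$. We can write

$$\begin{aligned}-r-F(\hat w)={}&(DF(w)+\gamma I)(y-\hat w)-\gamma(w-\hat w)+Ed\\&+[\tilde F(w)-F(w)]+[F(w)+DF(w)(\hat w-w)-F(\hat w)].\end{aligned}$$

Lemma 2.1 now yields $(1+\gamma)b\le\gamma a+\tau(a+b)+\omega+La^2$. Because $La\le1$ and $\tau\le\gamma/4$, it follows that

$$b\le2a+\omega,\qquad\|d\|\le3a+\omega. \tag{14}$$

In particular, $\|y-w^*\|\le15\delta$, so that $y\in\Omega$. Also $L\|d\|\le1$.

Consider next the vector $v=F(y)+r\in F(y)+N_K(y)$. We have

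$$v+\gamma d=[F(y)-F(w)-DF(w)d]-Ed-[\tilde F(w)-F(w)],$$

and therefore

$$\|v+\gamma d\|\le(1+\tau)\|d\|+\omega=\tfrac14\gamma\|d\|+\omega. \tag{15}$$

Since $\tilde F(y)+r$ is a candidate in the definition of $\tilde v$, we obtain

$$\|w^+-y\|=\|\tilde v+\gamma d\|/\gamma\le\tfrac14\|d\|+2\omega/\gamma. \tag{16}$$

The vector $\tilde v$ lies within $\omega$ of $F(y)+N_K(y)$. Hence, by Lemma 2.1 and monotonicity of $N_K$,

$$\tilde v^T(y-\hat w)\ge b^2-\omega b\ge\tfrac12(b^2-\omega^2). \tag{17}$$

Using (16), (17), $\gamma\ge8$, and $a\le\|d\|+b$, we find that

$$\begin{aligned}\|w^+-\hat w\|^2&=a^2-\|d\|^2+\|w^+-y\|^2-(2/\gamma)\,\tilde v^T(y-\hat w)\\&\le a^2-\tfrac78\|d\|^2-b^2/\gamma+\omega^2/\gamma+8\omega^2/\gamma^2\\&\le\Big(1-\frac1{2\gamma}\Big)a^2+\frac1{2\gamma}(2\omega)^2.\end{aligned} \tag{18}$$

We call $\lceil12\gamma\rceil$ consecutive steps with the same $\mu$ and $\bar\lambda$ a *stage*. Its effect is as follows.

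THEOREM 3.1. *Suppose that Assumption 1 holds and that (13) is satisfied at the start of a stage. Then the stage ends within distance $a/16+2\omega$ of $\hat w$.*

*Proof.* By (18), the distance to $\hat w$ never exceeds $\max(a,2\omega)\le5\delta$, so (13) holds at every step. After $k$ steps, the distance is at most $e^{-k/(4\gamma)}a+2\omega$. Finally, $e^{-3}<1/16$. $\square$

## 4. Local Convergence.

The algorithm first lowers $\mu$ and then raises it again. It needs to know $\mathbf u$ and an integer $J\ge0$, but not $L$, $\delta$, or $\nu$.

> *Descent.* Start from $x^0$, with $\bar\lambda=\lambda^0$. Perform one stage for each of $\mu=1,\frac14,\dots,4^{-J}$.
>
> *Ascent.* Repeat $J$ times: set $\mu\leftarrow4\mu$ and $\bar\lambda\leftarrow\frac14\bar\lambda+\frac34\lambda$, where $\lambda$ is the current multiplier, and perform one stage.
>
> *Output.* Take one more step, with $\mu=1$, and return its trial point.

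The unscaled point $(z,\lambda)$ is passed from each stage to the next.

The descent is a form of iterative regularization [3]. It does not suffice by itself, because a scaled residual of size $\delta$ bounds $\mathcal L_z$ only by $\delta\sqrt\mu$, whereas we want $\delta\mu$. The ascent reduces $\mathcal L_z$ while keeping the accuracy gained in the constraints. Its rule for the centers is the accumulating regularization of Allen-Zhu [2] and Lan, Ouyang, and Zhang [14], applied to the multipliers.

We start with the descent. For every $\mu$, the set $F(w^*)+N_K(w^*)$ contains $(0,\lambda^*-\lambda^0)$. Lemma 2.2 therefore provides a stabilized solution $\hat x$ with $\|\hat x-x^*\|_\mu\le\delta$. We claim that each stage ends at a point $x$ with

$$\|x-\hat x\|_\mu\le\delta. \tag{19}$$

The first stage starts with $a\le2\delta$. If (19) holds for one stage, then $\|x-x^*\|_{\mu/4}\le4\delta$ by (9), so the next stage starts with $a\le5\delta$. Provided that

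$$\nu\le\delta4^{-J-1}, \tag{20}$$

we have $\omega\le\delta/4$ in every stage. Theorem 3.1 then bounds the final distance by $5\delta/16+\delta/2\le\delta$, proving the claim.

We turn to the ascent. Number its stages $i=1,\dots,J$, and give the index $0$ to the last stage of the descent. Stage $i$ has parameter $\mu_i=4^{i-J}$, center $\bar\lambda_i$, and final point $x_i=(z_i,\lambda_i)$. Define

$$\epsilon_i=\delta8^{-i}+4\nu/\mu_i.$$

By (20), we have $\epsilon_i\le2\delta4^{-i}$ and $\sum_i\epsilon_i<3\delta$. We show by induction that there are stabilized solutions $\hat x_i=(\hat z_i,\hat\lambda_i)$ with

$$\|x_i-\hat x_i\|_{\mu_i}\le\epsilon_i,\qquad\|\hat x_i-\hat x_{i-1}\|_{\mu_i}\le\epsilon_{i-1}\quad(i\ge1), \tag{21}$$

the first bound holding also for $i=0$ because of (19).

The rule for the centers says that, for every $\lambda$,

$$\mu_i(\lambda-\bar\lambda_i)=\mu_{i-1}(\lambda-\bar\lambda_{i-1})+3\mu_{i-1}(\lambda-\lambda_{i-1}). \tag{22}$$

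Consequently, for the map $F$ of stage $i$, the set $F+N_K$ at the point $\hat x_{i-1}$ contains $(0,\frac34(\hat\lambda_{i-1}-\lambda_{i-1}))$. This vector has norm at most $\epsilon_{i-1}$. By (9) and the inductive hypothesis,

$$\|\hat x_{i-1}-x^*\|_{\mu_i}+\epsilon_{i-1}\le\delta+\sum_{j<i}\epsilon_j\le4\delta.$$

Lemma 2.2 gives a point $\hat x_i$ that satisfies the second bound in (21) and $\|\hat x_i-x^*\|_{\mu_i}\le4\delta$. Stage $i$ starts with $a\le2\epsilon_{i-1}\le4\delta$. By Theorem 3.1, it ends within distance $\epsilon_{i-1}/8+2\nu/\mu_i=\epsilon_i$ of $\hat x_i$, which completes the induction.

It remains to bound the perturbation $p_i=\mu_i(\hat\lambda_i-\bar\lambda_i)$ that stabilization introduces into the constraints. We have $\|p_0\|\le2\delta4^{-J}$. From (22) and (21),

$$\begin{aligned}\|p_i-p_{i-1}\|&\le\mu_{i-1}\|\hat\lambda_i-\hat\lambda_{i-1}\|+3\mu_{i-1}\|\hat\lambda_i-\lambda_{i-1}\|\\&\le7\mu_{i-1}\epsilon_{i-1}=7\delta4^{-J}2^{1-i}+28\nu.\end{aligned}$$

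Summing over $i$, we obtain

$$\|p_J\|\le16\delta4^{-J}+28J\nu. \tag{23}$$

Thus the perturbation stays small although $\mu$ returns to 1.

THEOREM 4.1. *Suppose that Assumption 1 and (20) hold and that every step satisfies (11). Then the algorithm takes at most $200(J+1)+600\,\mathbf u2^J$ steps. It returns a point $x=(z,\lambda)\in K$ with $\|x-x^*\|\le15\delta$ and*

$$\eta(x)\le108\,\delta4^{-J}+(28J+400)\nu,\qquad\|z-z^*\|\le14\,\delta2^{-J}. \tag{24}$$

*Proof.* A stage has at most $97+192\mathbf u/\sqrt\mu$ steps. There are $2J+1$ stages, and their values of $1/\sqrt\mu$ sum to at most $3\cdot2^J$. This gives the count.

In the last step, (13) holds with $\mu=1$, $\gamma\le24$, $\omega=\nu$, and $a\le\epsilon_J$. The bound on $\|x-x^*\|$ was noted after (14). By (14) and (15), some $v\in F(x)+N_K(x)$ satisfies

$$\|v\|\le30(3\epsilon_J+\nu)+\nu.$$

By (14) again, $\|\lambda-\bar\lambda_J\|\le\|p_J\|+2\epsilon_J+\nu$. Hence (5) and (8) give

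$$\eta(x)\le\|p_J\|+92\epsilon_J+32\nu.$$

We obtain the first bound in (24) from (23) and $\epsilon_J\le\delta4^{-J}+4\nu$. For the second, (21) and (14) give

$$\|z-z^*\|\le\delta2^{-J}+\sum_{i=1}^J\sqrt{\mu_i}\,\epsilon_{i-1}+(2\epsilon_J+\nu)\le(1+8+5)\,\delta2^{-J}.\qquad\square$$

## 5. A Lower Bound.

We now allow any method that learns about the problem only through $N\ge1$ evaluations. It may choose its evaluation points adaptively and at random, perform unlimited exact computation, and return any pair $(z,\lambda)$. This class includes iterative refinement, Krylov acceleration, and quasi-Newton corrections built from accurate residuals.

The idea is to conceal a hard linear system in the digits of $Dg$ that are not seen. Concealing a first-order instance inside an oracle error is also the approach of [1, 7]. Lower bounds for linear systems go back to Nemirovsky [15]; see Ouyang and Xu [16] for affine constraints, and Chewi et al. [8] for rotation-invariance arguments against randomized methods. We give a direct proof for an instance that meets the assumptions of [20] and is concealed even by ordinary rounding.

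**5.1. The Problems.** Let $k$ be the power of two with $2(N+1)\le k<4(N+1)$, and set $q=16k^3$ and $\ell=kq$. Let $Q_1,\dots,Q_{k-1}$ be independent, Haar-distributed orthogonal $q\times q$ matrices. For $\zeta=(\zeta_1,\dots,\zeta_k)\in\mathsf R^\ell$, with blocks in $\mathsf R^q$, define

$$T\zeta=(\zeta_1,\ \zeta_2-Q_1\zeta_1,\ \dots,\ \zeta_k-Q_{k-1}\zeta_{k-1}).$$

Since $\|I-T\|=1$ and $(I-T)^k=0$, we have $\|T\|\le2$ and $\|T^{-1}\|\le k$.

Fix a unit vector $c_1\in\mathsf R^q$, and set $c_{j+1}=Q_jc_j$ and $f=(c_1,0,\dots,0)$. Then $T^{-1}f=(c_1,\dots,c_k)$. Let $W$ be the orthogonal Sylvester-Hadamard matrix of order $\ell$. Its entries are $\pm\ell^{-1/2}=\pm1/(4k^2)$.

Take parameters $\delta,s\in(0,1]$ and $\sigma\in[s/k,1]$, and put $\alpha=\delta s/(\sigma k^{3/2})$. The variables are $z=(z',z'')\in\mathsf R^{2\ell}$. Writing $\zeta=z'-z''$ and $\mathbf 1$ for a vector of ones, we define

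$$\begin{aligned}\phi(z)&=\tfrac12\sigma\|z\|^2+2\cdot\mathbf 1^TW(z'+z''),\\ g(z)&=\begin{bmatrix}-W(z'+z'')+sW(T\zeta-\alpha f)\\-W(z'+z'')-sW(T\zeta-\alpha f)\end{bmatrix}.\end{aligned} \tag{25}$$

The starting point is $x^0=(0,\mathbf 1)$. The constraints come in nearly parallel pairs, and their Jacobian is

$$G=G_0+s\begin{bmatrix}WT&-WT\\-WT&WT\end{bmatrix},\qquad G_0=-\begin{bmatrix}W&W\\W&W\end{bmatrix}. \tag{26}$$

The singular values of $G$ are $2$ and those of $2sT$. Hence

$$\|G-G_0\|\le4s,\qquad\|G^{-1}\|\le k/(2s). \tag{27}$$

Since $\mathcal L(z,\lambda)=\frac12\sigma\|z\|^2+(\lambda-\mathbf 1)^Tg(z)$, the equations $g=0$ and $\mathcal L_z=0$ are solved by

$$\zeta^*=\alpha(c_1,\dots,c_k),\qquad z^*=\tfrac12(\zeta^*,-\zeta^*),\qquad\lambda^*=\mathbf 1-\sigma G^{-T}z^*.$$

We have $\|z^*\|=\delta s/(\sqrt2\sigma k)\le\delta/\sqrt2$ and $\|\lambda^*-\mathbf 1\|\le\delta/(2\sqrt2)$. Thus $x^*$ is a KKT pair, $\|x^0-x^*\|\le\delta$, and every component of $\lambda^*$ is at least $\frac12$. The direction $z'=z''=\frac12W^T\mathbf 1$ is mapped by $G$ to $-\mathbf 1$, so MFCQ holds. Finally, $\mathcal L_{zz}=\sigma I$. The standing assumptions of [20] are therefore satisfied.

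Our first lemma relates the residual to the error in $z$.

LEMMA 5.1. *For the problem (25), every pair $(z,\lambda)$ satisfies*

$$\eta(z,\lambda)\ge\min\Big(\frac12,\ \frac s{3k}\|z-z^*\|\Big).$$

*Proof.* Suppose that $\eta=\eta(z,\lambda)\le\frac12$. Write $e_z=z-z^*$, $e_\lambda=\lambda-\lambda^*$, $r=\min(\lambda,-g)$, and $\kappa=k/s$. Then $\mathcal L_z=\sigma e_z+G^Te_\lambda$ and $g=Ge_z$.

If $r_i\ne-g_i$, then $-g_i>r_i=\lambda_i$ and $\lambda_i\le\frac12\le\lambda_i^*$. It follows that $-e_\lambda^Tg\le e_\lambda^Tr$, so

$$\sigma\|e_z\|^2=e_z^T\mathcal L_z-e_\lambda^Tg\le\eta(\|e_z\|+\|e_\lambda\|).$$

By (27), $\|e_\lambda\|\le\kappa(\sigma\|e_z\|+\eta)$. Recall that $\kappa\sigma\ge1$. If $\eta\le\sigma\|e_z\|$, we conclude that $\sigma\|e_z\|\le(1+2\kappa\sigma)\eta\le3\kappa\sigma\eta$. Otherwise, $\eta>\sigma\|e_z\|\ge\|e_z\|/\kappa$. $\square$

**5.2. What the Evaluations Reveal.** Suppose that each evaluation returns $\mathcal L_z$, $g$, and $\mathcal L_{zz}$ exactly, and returns $G_0$ in place of $G$. Its result is determined by one product with $Q_j$ and one with $Q_j^T$, for each $j$. The vectors being multiplied depend only on the evaluation point. We give all these products to the method.

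Let $\mathcal F_t$ be the information available after $t$ evaluations, including the method's random seed. The next lemma shows that, in effect, each evaluation uncovers at most one more vector of the chain $c_1,c_2,\dots$.

LEMMA 5.2. *If $N+2\le j\le k$ and $a$ is an $\mathcal F_N$-measurable unit vector, then $\mathbb E(a^Tc_j)^2\le1/30$.*

*Proof.* An answer $Q_j^Ty=y'$ is equivalent to $Q_jy'=y$. After $t$ evaluations, therefore, $Q_j$ is known on a subspace of dimension at most $2t$. Let $P_j^t$ be the orthogonal projector onto this subspace.

Given $\mathcal F_t$, the matrices $Q_j$ are independent, and each is uniformly distributed among the orthogonal matrices with the known restriction. This follows by induction on $t$. The next query vectors are determined by $\mathcal F_t$, each answer involves only one $Q_j$, and conditioning a Haar matrix on the image of a vector leaves it Haar on the orthogonal complement.

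Given $\mathcal F_t$ and $c_j$, the vector $c_{j+1}$ is thus the sum of $Q_jP_j^tc_j$ and a random vector. The latter is uniform on a centered sphere of radius at most 1, in a subspace of dimension at least $q-2N$. It has mean zero and covariance at most $I/(q-2N)$. The matrix $Q_jP_j^t$ is $\mathcal F_t$-measurable and has norm at most 1. With $m_j^t=\mathbb E[c_j\mid\mathcal F_t]$, induction on $j$ gives

$$m_{j+1}^t=Q_jP_j^tm_j^t,\qquad\operatorname{Cov}(c_j\mid\mathcal F_t)\preceq\theta I,\qquad\theta=\frac k{q-2N}. \tag{28}$$

Given $\mathcal F_{t-1}$, the projector $P_j^t$ depends only on $Q_j$, while $c_j$ depends only on $Q_1,\dots,Q_{j-1}$. The two are conditionally independent. By (28) and Jensen's inequality,

$$\mathbb E\|m_{j+1}^t\|^2\le\mathbb E\|P_j^tc_j\|^2\le\mathbb E\|m_j^{t-1}\|^2+2N\theta.$$

Since $m_j^0=0$ for $j\ge2$, we have $\mathbb E\|m_j^N\|^2\le2N^2\theta$ for $j\ge N+2$. Using (28) once more, we obtain

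$$\mathbb E(a^Tc_j)^2\le(2N^2+1)\theta\le\frac{k^3/2}{16k^3-k}\le\frac1{30}.\qquad\square$$

Let $(z,\lambda)$ be the output of the method. Let $a_j$ be the unit vector in the direction of the block $\zeta_j$, with $a_j=c_1$ if $\zeta_j=0$. Then

$$\|\zeta_j-\alpha c_j\|^2\ge\alpha^2\big(1-(a_j^Tc_j)^2\big).$$

Lemma 5.2 applies to the $k/2$ indices $j>k/2$. By Markov's inequality, the average of $(a_j^Tc_j)^2$ over these indices exceeds $\frac34$ with probability at most $2/45$. Outside this event,

$$\|z-z^*\|^2\ge\tfrac12\|\zeta-\zeta^*\|^2\ge\alpha^2k/16.$$

Together with Lemma 5.1, this shows that with probability at least $43/45$,

$$\|z-z^*\|\ge\frac{\delta s}{4\sigma k},\qquad\eta(z,\lambda)\ge\frac{\delta s^2}{12\sigma k^2}. \tag{29}$$

Three choices of $s$ and $\sigma$ give the following theorem.

THEOREM 5.3. *Let $N\ge1$ and $\delta,\mathbf u\in(0,1]$, and consider any method that makes at most $N$ evaluations. For each case below, there is a problem (25), with $O(N^4)$ variables and constraints and $\|x^0-x^*\|\le\delta$, on which the stated bounds hold with probability at least $0.9$. In each case $\mathcal L_z$, $g$, and $\mathcal L_{zz}$ are returned exactly.*

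*(i) The Hessian is $I$, the error in $Dg$ is at most $\mathbf u$, and*

$$\eta(z,\lambda)\ge\frac{\delta\mathbf u^2}{3072(N+1)^2},\qquad\|z-z^*\|\ge\frac{\delta\mathbf u}{64(N+1)}.$$

*(ii) The Hessian is $I$, and $Dg$ is rounded entrywise to nearest in a binary format with unit roundoff $\mathbf u$ and no underflow. For an absolute constant $c>0$,*

$$\eta(z,\lambda)\ge\frac{c\,\delta\mathbf u^2}{N^2\log(N+1)}.$$

*(iii) The Hessian is $(\mathbf u/(4k))I$, the error in $Dg$ is at most $\mathbf u$, and*

$$\eta(z,\lambda)\ge\frac{\delta\mathbf u}{192(N+1)}.$$

*Proof.* It suffices to prove the bounds for random $Q_j$, since averaging then yields a fixed problem. For (i) and (iii), take $s=\mathbf u/4$, so that $G_0$ is an admissible answer by (27). Apply (29) with $\sigma=1$ and $\sigma=s/k$, respectively.

For (ii), take $\sigma=1$ and $s=\mathbf u/(9\sqrt{\ln\ell})$. Each entry of $\sqrt\ell\,WT$ has the form $\pm1+\sqrt q\,X$, where $X$ is either zero or distributed as a coordinate of a uniform unit vector in $\mathsf R^q$. The spherical cap estimate [4, Lemma 2.2] gives $\Pr(\sqrt q|X|>t)\le2e^{-t^2/2}$.

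We set $t=3\sqrt{\ln\ell}$. Except with probability $2\ell^{-5/2}<0.01$, all entries of $\sqrt\ell\,WT$ are at most $4\sqrt{\ln\ell}$ in magnitude. Each entry of $G$ is then within relative distance $4\mathbf u/9<\mathbf u/2$ of the corresponding entry of $G_0$, which is a signed power of two. Hence $G$ rounds to $G_0$. On this event, the method behaves exactly as in the derivation of (29), and the bound follows from $\ell=16k^4$. $\square$

The upper and lower bounds match.

COROLLARY 5.4. *Fix $L\ge1$ and $0<\delta\le1/(16L)$, and let $\nu=0$. There is an absolute constant $C$ with the following property. For $N\ge C\log(2/\mathbf u)$, the smallest residual that a method can guarantee with $N$ evaluations, on all problems of all dimensions that satisfy Assumption 1, is*

$$\Theta(\delta\mathbf u^2/N^2).$$

*The corresponding error in $z$ is $\Theta(\delta\mathbf u/N)$. The implied constants are absolute, and the same orders hold for guarantees with probability $\frac12$.*

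*Proof.* The lower bounds are Theorem 5.3(i). For the upper bounds, let $J$ be the largest integer with $\mathbf u2^J\le N/2400$. If $C$ is large enough, then $J\ge0$ and $400(J+1)\le N/2$. The algorithm of Section 4 then makes at most $N$ evaluations, and we substitute $2^{-J}\le4800\,\mathbf u/N$ into (24). $\square$

## 6. Indefinite Hessians and Equality Constraints.

Condition (6) can be relaxed to the following one. For a known index set $\mathcal A$, known constants $\beta\ge0$ and $\sigma>0$, and some $\xi>0$,

$$\lambda_i^*\ge\xi\quad(i\in\mathcal A),\qquad\mathcal L_{zz}(x^*)+\beta\,Dg_{\mathcal A}(z^*)^TDg_{\mathcal A}(z^*)\succeq\sigma I. \tag{30}$$

A matrix that is positive definite on $\ker Dg_{\mathcal A}(z^*)$ becomes positive definite after such a penalty term is added. Every problem that meets the standing assumptions of [20] therefore satisfies (30), with $\mathcal A=\mathcal B$ and some constants, at each strictly complementary multiplier. The next result is uniform over problems that share these constants.

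THEOREM 6.1. *Suppose that Assumption 1 holds with (6) replaced by (30), and that $\|Dg(z)\|\le L$ for $\|z-z^*\|\le1/L$. There are $c,C>0$, depending only on $L$, $\beta$, $\sigma$, and $\xi$, with the following property. If $\delta\le c$, $\mathbf u\le c$, and $\nu\le c\delta4^{-J}$, then $C(J+1+\mathbf u2^J)$ evaluations suffice to find a point with*

$$\eta\le C\big(\delta4^{-J}+(J+1)\nu\big).$$

*Proof.* Let $\rho=2/\sigma$. Consider the problem with objective $\rho(\phi+\frac12\beta\|g_{\mathcal A}\|^2)$ and constraints $\rho g\le0$. Because $g_{\mathcal A}(z^*)=0$, it has the KKT pair $x^*$. Let $\lambda'$ be obtained from $\lambda$ by adding $\beta g_i(z)$ to each component $i\in\mathcal A$. The gradient and Hessian of the new Lagrangian are

$$\rho\,\mathcal L_z(z,\lambda'),\qquad\rho\big(\mathcal L_{zz}(z,\lambda')+\beta Dg_{\mathcal A}^TDg_{\mathcal A}\big).$$

The Hessian is at least $2I$ at $x^*$, and its Lipschitz constant is bounded in terms of $L$, $\beta$, and $\sigma$. For small $c$, the new problem thus satisfies Assumption 1 with a larger $L$.

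We simulate an evaluation of the new problem by two evaluations of the old one, the first of which supplies $\lambda'$. The errors are $O(\nu)$ in the residuals, $O(\mathbf u)$ in the Jacobian, and $O(\mathbf u+\nu)\le1$ in the Hessian. These are the only bounds used in Section 3. Theorem 4.1 gives $(z,\lambda)\in K$, within $15\delta$ of $x^*$, whose residual $\tilde\eta$ for the new problem satisfies the claimed bound. In particular, $\tilde\eta=O(\delta)$.

For small $c$ and $i\in\mathcal A$, we have $\lambda_i\ge\xi/2>\tilde\eta$. Hence $\rho\|g_{\mathcal A}(z)\|\le\tilde\eta$ and, after reducing $c$, $\lambda'\ge0$. For $i\in\mathcal A$, it follows that $|\min(\lambda_i',-g_i)|\le|g_i|$. For $i\notin\mathcal A$,

$$|\min(\lambda_i,-g_i)|\le\max(1,1/\rho)\,|\min(\lambda_i,-\rho g_i)|.$$

Therefore $\eta(z,\lambda')=O(\tilde\eta)$. $\square$

For equality constraints, we leave the corresponding multipliers free in the definition of $K$ and put the constraint values themselves in (2). The proofs of the upper bounds are unchanged, and the gradients of these constraints need not be independent.

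## 7. Discussion.

Our results can be read as a count of digits. Fix $\delta$, and suppose that we want $\eta\le\epsilon$ on every problem that satisfies Assumption 1, with a number of evaluations polynomial in $\log(1/\epsilon)$. By Theorem 5.3, the Jacobian must be accurate to

$$\tfrac12\log_2(1/\epsilon)-O(\log\log(1/\epsilon))$$

bits. By Theorem 4.1, it suffices to have $\frac12\log_2(1/\epsilon)$ bits for the Jacobian and the subproblem solver, and $\log_2(1/\epsilon)+O(\log\log(1/\epsilon))$ bits for the residuals.

The gain concerns the KKT residual, which is a backward error. The worst-case error in $z$ remains linear in $\mathbf u$. The gain also depends on the uniformity of the second-order condition, as Theorem 5.3(iii) shows.

The lower bound has two restrictions. It is a worst-case statement about nearly degenerate problems whose dimension grows with $N$, and it does not limit the accuracy attainable on a fixed problem. It also assumes that the further digits of $Dg$ are accessible only through residuals. It does not apply to a method that reads these digits directly, for instance by splitting the matrix into several low-precision parts.

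Finally, the algorithm is designed to attain the bound, and we have neither tuned its constants nor tested it numerically. Its convergence down to the level $\mathbf u^2$ is only shown to be linear. We do not claim that the terms involving $J+1$ in (4) are optimal. When the nonzero singular values are well separated from zero and enough precision is available, the quadratically convergent method of [20] remains the natural choice.
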